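\documentclass[12pt]{article}

\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage{natbib}
\usepackage[margin=1.2in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\bbE}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}

\title{Short Proofs of the Minimax Bounds for Discrete Distributions under Hockey-stick Divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the bounds of Ueno and Wolfer on the minimax risk of learning a distribution on $k$ symbols from $n$ samples under the hockey-stick divergence $E_\gamma$. The exponential upper bound takes one exponential moment, and the exponential lower bound takes one change of variables on the simplex. Both come out stronger than the originals: for $1<\gamma<k$, the risk lies between $(1-\gamma/k)^{n+k}$ and $\exp(-n(\gamma-1-\log\gamma)/k)$.
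\end{abstract}

\section{Introduction}
\label{section:introduction}

How accurately a discrete distribution can be learned from a finite sample depends on how errors are charged. The hockey-stick divergence $E_\gamma$ charges an estimate $q$ only for the part of the true distribution that $\gamma q$ fails to cover. It is familiar from differential privacy \citep{asoodeh2021local} and from the theory of $f$-divergences \citep{sason2016f}.

For smooth $f$-divergences, \citet{kamath2015learning} analyze the minimax risk by expanding the generator around $1$. The generator of $E_\gamma$ vanishes near $1$ when $\gamma>1$, so this loss needs a separate treatment. One was given by \citet{ueno2026minimax}, who showed that the risk decays exponentially in the sample size. Theirs are the only proofs of these bounds that we know. The upper bound applies a binomial tail inequality and then optimizes twice, over the unknown probability and over a smoothing parameter. The lower bound goes through the Dirichlet posterior, its Beta marginals, uniform order statistics, a tail integral and Jensen's inequality.

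In this note, we prove both theorems, over their full range of parameters, without these steps. For the upper bound, we choose the estimator so that the unknown probability cancels from the exponent. For the lower bound, we shrink the simplex towards its vertices so that the unknown estimator cancels from the loss.

\section{Notation and background}
\label{section:background}

Write $[k]=\{1,\dots,k\}$, let $\Delta_k\subset\mathbb{R}^k$ be the simplex of probability vectors, and let $e_1,\dots,e_k$ be its vertices. Logarithms are natural, and $(y)_+=\max\{y,0\}$. An estimator is a map $q\colon[k]^n\to\Delta_k$. It is applied to a sample $X^n=(X_1,\dots,X_n)$ of independent draws from an unknown $p\in\Delta_k$, and we let $T_i$ be the number of draws equal to $i$. The minimax risk for a loss $L$ is
\[
R^L(k,n)\coloneqq\inf_q\,\sup_{p\in\Delta_k}\,\bbE_{X^n\sim p}\bigl[L(p,q(X^n))\bigr].
\]
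For $\gamma\ge1$, the hockey-stick divergence is
\[
E_\gamma(p\|q)\coloneqq\sum_{i=1}^k(p_i-\gamma q_i)_+=1-\sum_{i=1}^k\min\{p_i,\gamma q_i\},
\]
and $E_1$ is the total variation distance $\TV$.

Summing $\min\{p_i,q_i\}\le\min\{p_i,\gamma q_i\}\le\gamma\min\{p_i,q_i\}$ over $i$ gives the known comparison $1-\TV\le 1-E_\gamma\le\gamma(1-\TV)$; see \citet[Eq.~(28)]{asoodeh2021local} for the second inequality. Taking expectations, then the supremum over $p$ and the infimum over $q$, we get
\begin{equation}
\gamma R^{\TV}(k,n)-(\gamma-1)\;\le\;R^{E_\gamma}(k,n)\;\le\;R^{\TV}(k,n).
\label{eq:tv}
\end{equation}
This accounts for every term involving $R^{\TV}$ below.

\section{Main contributions}
\label{section:main-results}

We state the bounds in the form that the new proofs give, and check that they contain those of \citet{ueno2026minimax}.

\subsection{Upper Bounds}

The exponent in the upper bound is
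\begin{equation}
c_\gamma\coloneqq\gamma-1-\log\gamma=\int_1^\gamma\frac{t-1}{t}\,dt\;\ge\;\int_1^\gamma\frac{t-1}{\gamma}\,dt=\frac{(\gamma-1)^2}{2\gamma}.
\label{eq:c}
\end{equation}

\begin{theorem}
\label{theorem:upper}
For all $n,k\ge1$ and $\gamma>1$,
\[
R^{E_\gamma}(k,n)\le\min\bigl\{e^{-nc_\gamma/k},\;R^{\TV}(k,n)\bigr\}.
\]
If $k\le\gamma$, then $R^{E_\gamma}(k,n)=0$.
\end{theorem}

\begin{proof}[Proof sketch]
We bound the loss on symbol $i$ by a multiple of $\gamma^{-T_i}$, whose mean is explicit. For a suitable add-constant estimator, the result is at most $p_ie^{-nc_\gamma/k}$. See Section~\ref{section:proof-upper}.
\end{proof}

Theorem~3.1 of \citet{ueno2026minimax} has $(\gamma-1)^2/(2\gamma)$ in place of $c_\gamma$, so it follows by \eqref{eq:c}.

\subsection{Lower Bounds}

\begin{theorem}
\label{theorem:lower}
For all $n\ge1$ and $1<\gamma<k$,
\[
R^{E_\gamma}(k,n)\ge\max\left\{\gamma R^{\TV}(k,n)-(\gamma-1),\;\Bigl(1-\frac{\gamma}{k}\Bigr)^{n+k}\right\}.
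\]
\end{theorem}

\begin{corollary}
\label{corollary:lower}
For all $n\ge1$, $k\ge2$ and $1<\gamma<2$, with $\phi(\gamma)=(1-\gamma/2)^2$,
\[
R^{E_\gamma}(k,n)\ge\max\left\{\gamma R^{\TV}(k,n)-(\gamma-1),\;\phi(\gamma)^{1+n/k}\right\}.
\]
\end{corollary}

\begin{proof}[Proof sketch]
We average over $p\in\Delta_k$, and count the loss on symbol $i$ only on the corner $\{p_i\ge\gamma/k\}$, a smaller copy of $\Delta_k$. The $k$ offsets $\gamma/k$ add up to $\gamma$, and so cancel the total mass of $\gamma q$. See Section~\ref{section:proof-lower}.
\end{proof}

Theorem~3.2 and Corollary~3.1 of \citet{ueno2026minimax} are these statements with the second term of the maximum multiplied by $k/(n+k)$ and by $e^{-n/k}$, respectively. Both factors are less than $1$, so both results follow.

\begin{remark}[Earlier ideas]
From \citet{ueno2026minimax} we keep the add-constant form of the estimator, the bound $p_i$ on the loss at symbol $i$, and the uniform prior. The use of an exponential moment is the method of \citet{chernoff1952measure}. Shrinking the simplex towards a point, at a controlled cost in volume and in likelihood, is the device with which \citet{blum1999universal} analyze Cover's universal portfolio. Our addition to it is to shrink each summand of the loss towards its own vertex, by the amount that eliminates the estimator.
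\end{remark}

\begin{remark}[Discussion on tightness]
Since $-\log(1-a)\le a/(1-a)$ for $0<a<1$, the two theorems give, for $1<\gamma<k$,
\[
\frac{n}{k}\,(\gamma-1-\log\gamma)\;\le\;-\log R^{E_\gamma}(k,n)\;\le\;\frac{n+k}{k-\gamma}\,\gamma .
\]
Hence $-\log R^{E_\gamma}(k,n)\sim n\gamma/k$ when $\gamma$, $k/\gamma$ and $n/k$ all tend to infinity. In this regime the earlier exponents were a factor of $2$ apart. For fixed $\gamma$, a gap remains between our two exponents.
\end{remark}

\section{Proofs}
\label{section:proofs}

The comparisons with $R^{\TV}$ were proved in \eqref{eq:tv}. We now prove the remaining claims.

\subsection{Proof of Theorem~\ref{theorem:upper}}
\label{section:proof-upper}

If $k\le\gamma$, the constant estimator $q_i=1/k$ has $\gamma q_i\ge1\ge p_i$, so its loss is zero.

For the exponential bound, put $\theta=1-1/\gamma$ and
\[
q_i=\frac{1}{\gamma-1}\left(\frac{T_i}{n}\log\gamma+\frac{c_\gamma}{k}\right),\qquad i\in[k].
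\]
These numbers are positive, and they sum to $1$ by the definition of $c_\gamma$. We have
\[
(p_i-\gamma q_i)_+\;\le\;p_i\,e^{n\theta(p_i-\gamma q_i)}\;=\;p_i\,e^{-nc_\gamma/k}\,e^{n\theta p_i}\,\gamma^{-T_i}.
\]
The inequality holds because its left side is at most $p_i$, and is zero unless the exponent is positive. The equality uses $\theta\gamma=\gamma-1$. By independence of the draws,
\[
\bbE\bigl[\gamma^{-T_i}\bigr]=(1-\theta p_i)^n\le e^{-n\theta p_i}.
\]
Therefore $\bbE[(p_i-\gamma q_i)_+]\le p_i\,e^{-nc_\gamma/k}$, and summing over $i$ finishes the proof.
\qed

\subsection{Proof of Theorem~\ref{theorem:lower}}
\label{section:proof-lower}

Put $a=\gamma/k\in(0,1)$, and let $dp$ be the uniform probability measure on $\Delta_k$. Fix an estimator and a sample $x\in[k]^n$. Write $q=q(x)$ for the estimate and $\ell_x(p)=\prod_{j=1}^np_{x_j}$ for the likelihood.

The map
\[
p\;\longmapsto\;(1-a)p+ae_i
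\]
sends $\Delta_k$ bijectively onto the corner $\{p\in\Delta_k: p_i\ge a\}$. It multiplies volume by $(1-a)^{k-1}$, since $\Delta_k$ has dimension $k-1$. Also $\ell_x((1-a)p+ae_i)\ge(1-a)^n\ell_x(p)$, factor by factor. Restricting the integral to this corner and changing variables thus gives
\[
\int_{\Delta_k}(p_i-\gamma q_i)_+\,\ell_x(p)\,dp\;\ge\;(1-a)^{n+k-1}\int_{\Delta_k}\bigl((1-a)p_i+a-\gamma q_i\bigr)_+\,\ell_x(p)\,dp .
\]
Use $(y)_+\ge y$ on the right, and sum over $i$. Since
\[
\sum_{i=1}^k\bigl((1-a)p_i+a-\gamma q_i\bigr)=(1-a)+ka-\gamma=1-a,
\]
we obtain
\[
\int_{\Delta_k}E_\gamma(p\|q(x))\,\ell_x(p)\,dp\;\ge\;(1-a)^{n+k}\int_{\Delta_k}\ell_x(p)\,dp .
\]
Now sum over $x\in[k]^n$. The right side becomes $(1-a)^{n+k}$, because $\sum_x\ell_x(p)=1$. The left side becomes the expected loss of the estimator averaged over $p$, which is at most its worst-case expected loss. The estimator was arbitrary, so the theorem follows.

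For Corollary~\ref{corollary:lower}, raise Bernoulli's inequality $(1-\gamma/k)^{k/2}\ge1-\gamma/2>0$ to the power $2(1+n/k)$.
\qed

\end{document}
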